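# Sparse Affine Sampling with Few Nonzeros per Column: The Optimal Trade-Off and a Polynomial-Time Decoder

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, Hong and Wu recover every $K$-sparse signal in $\mathbb C^N$, without phase ambiguity, from $M=\mathcal O(K^2\log N)$ magnitudes of affine measurements. Their sensing matrix has $d=\mathcal O(K\log N)$ nonzeros per column. We replace their condition on pairwise column overlaps by a Hall-type condition and give a polynomial-time decoder under it. For every sufficiently large $d$, including constant $d$, the decoder uses $\mathcal O\big((K+d)(N/K)^{1/(d/2-\mathcal O(1))}\big)$ measurements and corrects almost $d/4$ arbitrary outliers. In particular, $\mathcal O(K+K_v+\log N)$ measurements with column weight $\mathcal O(K_v+\log(2N/K))$ suffice against $K_v$ outliers. We also prove a converse for all sensing matrices, biases and decoders. For fixed $d\ge 8$ and $K\ge 6d^3\log_2N$, the least number of noise-free measurements is $K(N/K)^{1/(\lfloor d/2\rfloor-2)}$, up to a factor $\mathcal O(\log N)$. Our results concern exact recovery: the matrix entries and the required data precision have polynomially many bits.

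# I. INTRODUCTION

## A. Overview

Sparse affine phase retrieval asks for a vector $\mathbf s\in\mathbb C^N$ with at most $K$ nonzero entries, given

$$\mathbf y=|\boldsymbol\Phi\mathbf s+\mathbf b|^2+\mathbf v\in\mathbb R^M. \tag{1}$$

The matrix $\boldsymbol\Phi$ and the bias $\mathbf b$ are known, the modulus is taken entrywise, and $\mathbf v$ has at most $K_v$ nonzero entries of arbitrary size. The bias plays the role of the reference wave in holography and makes the global phase observable. A design has two costs: the number $M$ of measurements, and the *column weight* $d$, the largest number of measurements in which one signal entry takes part.

Yang, Hong and Wu [1] use union-free families (UFFs), in which column supports have size $d$ and pairwise intersections of size at most $r$. Their main guarantee [1, Theorems 3.1, 3.2, 4.1 and 4.2] is that, under a non-collinearity assumption, every $K$-sparse signal can be recovered efficiently when

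$$d>(2K-1)r+2K_v+2. \tag{2}$$

Without outliers this gives $M=\mathcal O(K^2\log N)$ and $d=\mathcal O(K\log N)$. It gives no compression when $d\le 2K$. We ask how many measurements are needed at a given column weight, and whether an efficient decoder can come close to that number.

## B. Paper Contribution

All guarantees below hold simultaneously for all $K$-sparse signals and all admissible outlier vectors.

1) *A weaker recovery condition.* We give a polynomial-time decoder for any support pattern in which every $t\le2K$ columns meet at least $\alpha t$ rows (Theorem 3.2). Here $\alpha$ is a constant that does not grow with the column weight. Each row is measured twice, and the nonzero values are drawn at random. On the UFF patterns of [1], the admissible sparsity rises from order $d/r$ to order $d^2/r$.

2) *Fewer measurements and sparser columns.* With random patterns the decoder needs
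$$M=\mathcal O\big((K+d)(N/K)^{1/(d/2-\alpha)}\big)$$
measurements (Corollary 4.3). For $K\ge\log N$, the optimal order $M=\mathcal O(K+K_v)$ is reached with $d=\mathcal O(K_v+\log(2N/K))$.

3) *The optimal trade-off.* For every fixed $d\ge8$, the best exponent of $N/K$ is exactly $1/(\lfloor d/2\rfloor-2)$ (Corollary 5.3). Up to about $d/4$ outliers leave this exponent unchanged, and more outliers increase it. The efficient decoder attains the optimal denominator up to an additive constant.

The decoder uses matrix entries of very different magnitudes, and our bound on its amplification of dense noise is exponential in a polynomial of $N$ and $M$. We therefore improve the exact-recovery theorems of [1], but not its error bounds for dense noise. The constant $\alpha$ is large and has not been optimized.

## C. Connection to Previous Works

Gao, Sun, Wang and Xu [2] show that $4K+1$ generic affine measurements determine every $K$-sparse complex signal. Huang, Sun and Xu [3] prove stable recovery from $\mathcal O(K\log(eN/K))$ Gaussian measurements by an $\ell_1$ program with a nonconvex constraint. Both works use dense matrices, and neither gives a polynomial-time decoder. PhaseCode [4] uses sparse graphs, but its guarantee is probabilistic for each signal and leaves a global phase.

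It is standard to turn intensities into linear data by polarization [5], and to follow phase retrieval by linear sparse recovery [6]. For example, three biases per row and Prony's method give $6K$ measurements with dense columns. Our design also starts with polarization. The new ingredients are the decoder that follows it and the converse.

The expander decoders of [7], [8] require $t$ columns of weight $D$ to meet at least $3Dt/4$ rows. This forces $\Omega(DK)$ rows and excludes small families of columns that cover each row an even number of times. By the hypergraph Moore bound [9], such patterns cannot give an exponent of $N/K$ below $2/D$, which is $4/d$ after rows are doubled. We obtain $(2+o(1))/d$. The closest work on weak expansion is that of Khajehnejad, Dimakis, Xu and Hassibi [10]. They recover *nonnegative* signals from linear measurements when Hall's condition holds for sets of about $DK$ columns. Edge weights are used to recognize columns in [11], with a per-signal guarantee. Halving the sparsity of the error in each round is a familiar device; see [8].

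Hall-type patterns are studied as combinatorial batch codes [12], [13], and we construct them by the usual first-moment and deletion arguments. Our converse begins by making a basis of rows vanish, as in [2], and ends with a standard Moore-type graph bound. Its main step is a decomposition of the linear dependencies among the rows of a column-sparse matrix.

## D. Paper Organization and Notation List

Section II describes the design and its assumptions. Section III gives the decoder, Section IV constructs the matrices, and Section V determines the optimal trade-off. Section VI concludes. Proofs are collected in the appendices.

We write $[n]=\{1,\dots,n\}$, $\mathrm i=\sqrt{-1}$, and $\|\mathbf x\|_0$ for the number of nonzero entries of $\mathbf x$. For column supports $\mathcal C_n$ and a set $\mathcal U$ of columns, $\Gamma(\mathcal U)=\bigcup_{n\in\mathcal U}\mathcal C_n$. Throughout, $1\le K\le N$.

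# II. PROBLEM STATEMENT AND BASIC ASSUMPTIONS

Call $(\boldsymbol\Phi,\mathbf b)$ *$(K,K_v)$-identifying* if (1) always determines $\mathbf s$. Equivalently, the noise-free data of any two distinct $K$-sparse signals differ in more than $2K_v$ entries. Let $M^\star(N,K,d,K_v)$ be the least number of rows of such a pair with column weight at most $d$.

Our design starts from sets $\mathcal C_1,\dots,\mathcal C_N\subset[P]$.

*Assumption 1:* Every $\mathcal C_n$ has $D$ elements, and $|\Gamma(\mathcal U)|\ge\alpha|\mathcal U|$ for all $\mathcal U\subset[N]$ with $|\mathcal U|\le2K$.

Put $\mathcal C_{N+n}=\mathcal C_n$. An *edge* is a pair $(m,j)$ with $j\in[2N]$ and $m\in\mathcal C_j$. Each edge receives an exponent $a_{mj}\in[R]$, where $R$ is a positive integer. With $L=32NP$, define $\mathbf A\in\mathbb R^{P\times2N}$ by $A_{mj}=L^{a_{mj}}$ on edges and $A_{mj}=0$ elsewhere.

For each $m\in[P]$, use the sensing row with entries $A_{m,n}-\mathrm iA_{m,N+n}$ twice, with biases $+1$ and $-1$. Thus $M=2P$ and $d=2D$. Write $\mathbf x=(\operatorname{Re}\mathbf s,\operatorname{Im}\mathbf s)$. Without noise, the two resulting measurements satisfy

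$$w_m\triangleq\frac{y_m^+-y_m^-}{4}=(\mathbf A\mathbf x)_m. \tag{3}$$

The signal may have arbitrary complex entries. The decoder receives a rational number $\epsilon>0$ and a rational vector within $\epsilon$ of $\mathbf y$ in every entry. We call $\mathbf w$ an *$\epsilon$-observation* of $\mathbf x$ if $|w_m-(\mathbf A\mathbf x)_m|\le\epsilon$ for all but $K_v$ rows, and we call the rows satisfying this inequality *clean*. Formula (3) produces such an observation.

The second assumption limits how often two columns can contribute comparable amounts to a row. Given a finite set $\mathcal S\subset[2N]\times\mathbb Z$, call row $m$ *tied* by $\mathcal S$ if there are $(j,p),(j',p')\in\mathcal S$ with

$$j\ne j',\qquad m\in\mathcal C_j\cap\mathcal C_{j'},\qquad |a_{mj}+p-a_{mj'}-p'|\le2. \tag{4}$$

*Assumption 2:* Every finite $\mathcal S$ ties at most $2|\mathcal S|$ rows.

Section IV shows that random exponents from a polynomial range satisfy Assumption 2 on every pattern.

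# III. SIGNAL RECONSTRUCTION

Under Assumption 1, every row that sees the signal may see several of its nonzero entries. The single-entry measurements used in [1] are then unavailable. By Assumption 2, however, most rows have one dominant term. We estimate a signal entry when enough rows agree on it, subtract the estimate, and continue with the smaller terms that this exposes.

## A. Candidate Identification

Rows can agree on a false value, so we allow different rows to use different estimates of the same entry. A *candidate* is a triple $(j,\xi,\sigma)$ with *center* $\xi$ and *scale* $\sigma$. It represents the guess that $x_j$ is within about $L^\sigma$ of $\xi$. Each column has a permanent *null* candidate $(j,0,-\infty)$, where $L^{-\infty}=0$. Two triples of the same column are *close* if

$$|\xi-\xi'|\le8L^{\max(\sigma,\sigma')}.$$

Each edge $(m,j)$ points to a candidate of column $j$, whose center and scale are denoted by $\xi_{mj}$ and $\sigma_{mj}$. Each row has an integer *level* $\ell_m$ and a residual $\rho_m=w_m-\sum_jA_{mj}\xi_{mj}$. Let $\ell_{\min}$ be the least integer with $L^{\ell_{\min}}\ge2\epsilon$. Let $\ell_{\max}$ be the least integer with $\ell_{\max}\ge\ell_{\min}$ and $L^{\ell_{\max}}\ge\|\mathbf w\|_\infty$.

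For $\sigma\in\mathbb Z$ and $\xi\in L^{\sigma-1}\mathbb Z$, a row $m\in\mathcal C_j$ *endorses* $(j,\xi,\sigma)$ if $q=a_{mj}+\sigma$ satisfies

- (E1) $\ell_{\min}\le q<\ell_m$;
- (E2) $a_{mj'}+\sigma_{mj'}<q$ for every edge $(m,j')$ with $j'\ne j$;
- (E3) $|\rho_m+A_{mj}(\xi_{mj}-\xi)|\le L^q$.

---

**Algorithm 1** Candidate Identification

**Input:** $\mathbf w$, $\epsilon$, and an integer $h\ge3$.

1. Point all edges to null candidates and set all levels to $\ell_{\max}$.
2. While some triple $c=(j,\xi,\sigma)$ is endorsed by a set $\mathcal H$ of $h$ rows, perform the following *update*.
   - Set $\ell_m=a_{mj}+\sigma$ for $m\in\mathcal H$.
   - If an existing candidate of scale at most $\sigma$ is close to $c$, point the edges $(m,j)$, $m\in\mathcal H$, to one such candidate.
   - Otherwise insert $c$ as a candidate and point those edges to it. Delete every other candidate close to $c$, redirecting its edges to $c$.

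**Output:** For each $j$, the list $\mathcal L_j$ of centers of its non-null candidates, and any $\hat x_j\in\mathcal L_j$, with $\hat x_j=0$ if the list is empty.

---

*Theorem 3.1:* Let Assumption 2 hold, and let $\mathbf w$ be an $\epsilon$-observation of some $\mathbf x\in\mathbb R^{2N}$ with $\|\mathbf x\|_0\le k$. Put $\beta=(4k+K_v)/(h-2)$. Algorithm 1 runs in time polynomial in $N,P,R$ and its input length. There is a set $\mathcal Z$ of rows with

$$|\mathcal Z|\le K_v+(h+1)(2k+\beta) \tag{5}$$

for which the following hold.

1) $\sum_j|\mathcal L_j|\le k+\beta$, and $|\mathcal L_j|\le D$ for all $j$.

2) If $\mathcal C_j\not\subset\mathcal Z$, then $\mathcal L_j\cup\{0\}$ contains a point within $2L\epsilon$ of $x_j$.

3) Among the indices $j$ with $x_j=0$ or $\mathcal C_j\not\subset\mathcal Z$, at most $\beta$ have $|\hat x_j-x_j|>2L\epsilon$.

*Proof:* See Appendix A. ∎

## B. Signal Recovery

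Fix a rational $\delta\in(0,1/2]$. Repeated calls to Algorithm 1 halve the number of wrong entries until it is a small fraction of $D$. A vote among the rows then removes the remaining errors.

---

**Algorithm 2** Signal Recovery

**Input:** $\mathbf w$ from (3), and $\epsilon$.

1. Set $\hat{\mathbf x}=\mathbf 0$, $k=2K$ and $\eta=\epsilon$.
2. While $k>\delta^2D/12$, run Algorithm 1 on $(\mathbf w-\mathbf A\hat{\mathbf x},\eta)$ with $h=\lceil28/\delta^2\rceil+2$. Add its estimate to $\hat{\mathbf x}$, halve $k$, and multiply $\eta$ by $L^{R+2}$.
3. Put $\mathbf w'=\mathbf w-\mathbf A\hat{\mathbf x}$ and $\eta'=L^{R+2}\eta$. Run Algorithm 1 on $(\mathbf w',\eta)$ with $h=\lceil3/\delta\rceil+2$. Give each edge the list $\mathcal L_{mj}=\mathcal L_j\cup\{0\}$.
4. As long as possible, delete a value $\xi$ from a list $\mathcal L_{mj}$ of size at least two if $w'_m-A_{mj}\xi$ is at distance more than $\eta'$ from the interval $\sum_{j'\ne j}A_{mj'}\operatorname{conv}(\mathcal L_{mj'})$. The sum runs over the other edges of row $m$.
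5. For each $j$, take one remaining value from each of its $D$ lists, and add a median of these values to $\hat x_j$.

**Output:** $\hat s_n=\hat x_n+\mathrm i\hat x_{N+n}$ for $n\in[N]$.

---

*Theorem 3.2:* Let Assumptions 1 and 2 hold with $\alpha\ge600/\delta^2$, and let $K_v\le(1/2-\delta)D$. For every $K$-sparse $\mathbf s$, every $K_v$-sparse $\mathbf v$ and every input precision $\epsilon$, Algorithm 2 returns $\hat{\mathbf s}$ with

$$\|\hat{\mathbf s}-\mathbf s\|_\infty\le\Lambda\epsilon,\qquad\Lambda=5L^{(R+2)\log_2(2K)}. \tag{6}$$

Its bit complexity is polynomial in $N,P,R$ and the input length.

*Proof:* See Appendix B. ∎

The design depends neither on $\epsilon$ nor on the magnitudes of the signal entries. Letting $\epsilon\to0$ shows that it is $(K,K_v)$-identifying. Accuracy $2^{-B}$ requires $B+\lceil\log_2\Lambda\rceil$ fractional bits of data. Thresholding gives the exact support once the smallest nonzero $|s_n|$ exceeds $2\Lambda\epsilon$.

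# IV. CONSTRUCTION OF $\boldsymbol\Phi$ AND $\mathbf b$

The biases are already fixed. We choose the exponents and the pattern separately.

*Theorem 4.1:* For any pattern, draw the $a_{mj}$ independently and uniformly from $[R]$, where $R=6N^2P^5$. Then Assumption 2 holds with probability at least $1-1/N$.

*Proof:* See Appendix C. ∎

With this choice, $\log\Lambda$ and the bit lengths of the matrix entries are polynomial in $N$ and $P$.

*Theorem 4.2:* Let $D>\alpha\ge2$ be integers, and put

$$P=\Big\lceil(D+2\alpha K)\big(e^{4D}N/K\big)^{1/(D-\alpha)}\Big\rceil. \tag{7}$$

1) Independent uniform $D$-subsets $\mathcal C_1,\dots,\mathcal C_N$ of $[P]$ satisfy Assumption 1 with probability at least $1-e^{-D}$.

2) Some choice of $D$-subsets satisfies $|\Gamma(\mathcal U)|\ge D+\alpha(|\mathcal U|-1)$ whenever $1\le|\mathcal U|\le2K$.

*Proof:* See Appendix D. ∎

*Corollary 4.3:* Let $\alpha=\lceil600/\delta^2\rceil$. Polynomial-time recovery in the sense of Theorem 3.2 is possible in each of the following settings.

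1) The weight $d>2\alpha$ is even, $K_v\le(1-2\delta)d/4$, and
$$M=\mathcal O_\delta\big((K+d)(N/K)^{1/(d/2-\alpha)}\big).$$

2) $K_v$ is arbitrary, $M=\mathcal O(K+K_v+\log N)$, and $d=\mathcal O(K_v+\log(2N/K))$.

3) The pattern is any UFF with set size $D\ge2\alpha$ and overlap bound $r\ge1$, with each row used twice, and
$$K\le\frac{D^2}{4\alpha r},\qquad K_v\le(1/2-\delta)D.$$

*Proof:* Part 1) follows from Theorems 3.2, 4.1 and 4.2, since $D/(D-\alpha)\le\alpha+1$. For part 2), take $\delta=1/4$ and $D=\alpha+4K_v+\lceil\log_2(2N/K)\rceil$.

For part 3), let $|\mathcal U|=t\le2K$. The Cauchy–Schwarz inequality, applied to the number of times each row is covered, gives Corrádi's bound $(tD)^2\le|\Gamma(\mathcal U)|(tD+t^2r)$. Hence $|\Gamma(\mathcal U)|\ge tD^2/(D+2Kr)\ge\alpha t$, which is Assumption 1. ∎

DeVore's patterns [14], used in the experiments of [1], have $D^2$ rows. On these patterns, (2) permits $K$ of order $\sqrt M/r$, whereas part 3) permits order $M/r$.

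# V. THE OPTIMAL TRADE-OFF

We now allow arbitrary complex matrices and biases, and put no restriction on the decoder.

*Theorem 5.1:* Let $d\ge\max(8,2K_v+3)$ and $6d^3\log_2N\le K\le N$, with $N\ge2$. Put

$$\kappa=\min\{\lfloor d/2\rfloor-2,\ d-2K_v-2\}.$$

Then

$$M^\star(N,K,d,K_v)\ge\frac{K}{75d^2\log_2N}\left(\frac{N}{(ed)^dK}\right)^{1/\kappa}. \tag{8}$$

*Proof:* See Appendix E. ∎

*Theorem 5.2:* There is an absolute constant $C$ such that, for integers $g\ge2$ and $D\ge4$ with $2K_v<(g-1)(D-1)$,

$$M^\star(N,K,gD,K_v)\le Cg(K+D)(N/K)^{1/(D-2)}.$$

*Proof:* See Appendix F. ∎

Take $g=2$ and $D=\lfloor d/2\rfloor$. Since $d/(\lfloor d/2\rfloor-2)\le9/2$ for $d\ge8$, the two theorems give the following.

*Corollary 5.3:* Let $d\ge8$, $N\ge2$, $6d^3\log_2N\le K\le N$ and $2K_v\le\lfloor d/2\rfloor-2$. For absolute constants $c,C'>0$,

$$\frac{c}{d^7\log N}\ \le\ \frac{M^\star(N,K,d,K_v)}{K(N/K)^{1/(\lfloor d/2\rfloor-2)}}\ \le\ C'.$$

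For example, eight nonzeros per column allow $\mathcal O(\sqrt{KN})$ measurements, and a ninth does not improve the exponent. Once $2K_v>\lceil d/2\rceil$, the second term in $\kappa$ is the smaller one. For the largest $K_v$ allowed in Theorem 5.2, Theorem 5.1 has $\kappa\le D+g-1$, while the construction achieves the denominator $D-2$.

The converse also explains why we repeat rows. By Lemma E.1 below, if $K>d$, the rows meeting any one column must be linearly dependent. If the nonzero values are independent and continuously distributed, as in [1, Section V], and each row has at least $d$ of them, those rows are almost surely independent. Such a design cannot identify all signals of sparsity $K>d$.

# VI. CONCLUSION

A Hall-type condition on the support pattern suffices for ambiguity-free recovery in polynomial time, also with outliers. At fixed column weight $d\ge8$, the optimal exponent of $N/K$ is $1/(\lfloor d/2\rfloor-2)$. We leave open whether an efficient decoder can attain this exponent exactly, and how far the dynamic range of the matrix can be reduced.

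# APPENDIX A
## PROOF OF THEOREM 3.1

The *witnesses* of a non-null candidate are the $h$ rows of the update that inserted it. We use the following invariants, proved at the end of this appendix.

*Lemma A.1:* Initially and after every update:

1) no two candidates are close;

2) $a_{mj}+\sigma_{mj}\le\ell_m$ for every edge, and $|\rho_m|\le19L^{\ell_m}$ for every row;

3) existing non-null candidates have disjoint sets of witnesses. If $m$ is a witness of an existing candidate $c=(j,\xi,\sigma)$, then $(m,j)$ points to $c$, $\ell_m=a_{mj}+\sigma$, and $|\rho_m|\le2L^{\ell_m}$.

*Running time.* Put $T=\ell_{\max}-\ell_{\min}$. Every update lowers a level, so there are at most $PT$ updates. By (E1) and (E3), each edge gives at most $(2L+1)T$ endorsed triples, and these can be enumerated. By (E3) and Lemma A.1, a new center is within $20L^{\ell_{\max}}$ of an earlier one. Thus all centers satisfy

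$$\xi\in L^{\ell_{\min}-R-1}\mathbb Z,\qquad|\xi|\le20PTL^{\ell_{\max}}, \tag{9}$$

and the bit complexity is polynomial.

*Good and bad candidates.* Consider the final state. Call a non-null candidate *good* if $|x_j-\xi|\le4L^\sigma$, and *bad* otherwise. Two good candidates of one column would be close, so each column has at most one. A good candidate is not close to the null candidate, so $|\xi|>8L^\sigma$ and

$$|x_j-\xi|\le4L^\sigma<|x_j|. \tag{10}$$

In particular, there are at most $k$ good candidates. Let $\beta'$ be the number of bad ones.

For every candidate $c=(j,\xi,\sigma)$, null or not, put

$$p_c=\big\lceil\log_L\max(L^\sigma,|x_j-\xi|)\big\rceil.$$

This equals $-\infty$ for null candidates with $x_j=0$. Hence at most $2k+\beta'$ candidates have finite $p_c$. Their pairs $(j,p_c)$ tie at most $2(2k+\beta')$ rows.

If $(m,j)$ points to $c$, call $a_{mj}+p_c$ its *height* and $A_{mj}|x_j-\xi_{mj}|$ its *error*. An edge of height $q$ has error at most $L^q$.

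Consider a clean untied row $m$ whose largest height $q^*$ is finite. Let $\tau$ be the error of its highest edge. All other heights in the row are at most $q^*-3$, so

$$|\rho_m|\ge\tau-2NL^{q^*-3}-\epsilon. \tag{11}$$

Part 2) of Lemma A.1 and the definition of $p_c$ also give

$$q^*>\ell_m\ \Longrightarrow\ \tau>L^{q^*-1}. \tag{12}$$

*There are few bad candidates.* Suppose a witness $m$ of a bad candidate is clean and untied. By part 3) of Lemma A.1, one of its edges has error above $4L^{\ell_m}$. Hence $q^*>\ell_m$. By (12), $\tau$ is the largest error in the row, so $\tau>4L^{\ell_m}$. Now (11) and (12) give

$$|\rho_m|\ge\tfrac34\tau-\tfrac12L^{\ell_m}>2L^{\ell_m},$$

contradicting the lemma. Every witness of a bad candidate is therefore tied or not clean. Since witness sets are disjoint,

$$h\beta'\le K_v+2(2k+\beta'),$$

and so $\beta'\le\beta$. This proves the first bound in part 1). The second follows because the witnesses for column $j$ lie in $\mathcal C_j$.

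*There are few unresolved rows.* Let $m$ be clean and untied, with $q\triangleq q^*-2\ge\ell_{\min}$. Let its highest edge $(m,j)$ point to $c$. Put $\sigma=p_c-2$, and let $\xi$ be $x_j$ rounded down to a multiple of $L^{\sigma-1}$. We check that $m$ endorses $(j,\xi,\sigma)$.

If $\ell_m\le q$, then (11) and (12) give $|\rho_m|>(L-1)L^q>19L^{\ell_m}$, which is impossible. This proves (E1). The other heights are at most $q-1$, which gives (E2). The left side of (E3) is at most $2NL^{q-1}+L^{q-1}+\epsilon\le L^q$.

The endorsed triple depends only on $c$. Since the algorithm has stopped, each $c$ accounts for at most $h-1$ such rows. Let $\mathcal Z$ consist of these rows, the tied rows, and the rows that are not clean. Then (5) holds.

Outside $\mathcal Z$, every height is at most $\ell_{\min}+1$. As $a_{mj}\ge1$, every edge with $m\notin\mathcal Z$ satisfies $|x_j-\xi_{mj}|\le L^{\ell_{\min}}<2L\epsilon$. This proves part 2).

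For part 3), consider a column with no bad candidate. If $x_j=0$, its list is empty by (10). Otherwise its list is empty or consists of one point closer to $x_j$ than $0$ is, and part 2) applies. □

*[Proof of Lemma A.1]:* Part 1) follows from the insertion rule. That rule deletes only candidates of scale strictly larger than the new one. A redirection therefore lowers an edge's scale, and moves its center by at most $8L^\sigma$, where $\sigma$ is the old scale. Any sequence of redirections starting at scale $\sigma$ moves the center by at most $8L^\sigma/(1-1/L)\le9L^\sigma$.

Part 2) is clear for a row that has never belonged to an update set $\mathcal H$. Otherwise consider the last update containing $m$, with triple $(j,\xi,\sigma)$. The bound on scales follows from (E2), because the scales in this row have not increased since. With center $\xi$ on $(m,j)$, the residual at that update had modulus at most $L^{\ell_m}$ by (E3). By (E2), later redirections of the other edges change it by at most $18NL^{\ell_m-1}\le L^{\ell_m}$. Pointing $(m,j)$ to an existing candidate changes it by at most $8L^{\ell_m}$, and later redirections of this edge by at most $9L^{\ell_m}$. The total is $19L^{\ell_m}$. If the triple was inserted and still exists, the last two contributions vanish, leaving $2L^{\ell_m}$.

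For part 3), it remains to show that a candidate $c=(j,\xi,\sigma)$ cannot survive the first later update containing one of its witnesses $m$. Suppose $c$ exists just before that update, whose triple is $(j',\xi',\sigma')$. Then $(m,j)$ points to $c$, $\ell_m=a_{mj}+\sigma$, and $|\rho_m|\le2L^{\ell_m}$. Conditions (E1) and (E2) force $j'=j$ and $\sigma'<\sigma$. Condition (E3) gives $|\xi-\xi'|\le3L^\sigma$.

An existing candidate of scale at most $\sigma'$ close to the new triple would have its center within $3L^\sigma+8L^{\sigma-1}\le8L^\sigma$ of $\xi$. This would contradict part 1). So the new triple is inserted, and $c$ is deleted. □

# APPENDIX B
## PROOF OF THEOREM 3.2

*The loop.* We maintain a decomposition $\mathbf x-\hat{\mathbf x}=\mathbf u+\mathbf u'$ such that $\|\mathbf u\|_0\le k$, $\|\mathbf u'\|_\infty\le\eta$, and $\mathbf w-\mathbf A\hat{\mathbf x}$ is an $\eta$-observation of $\mathbf u$. Initially $\mathbf u=\mathbf x$ and $\mathbf u'=\mathbf 0$.

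In any pass of Step 2, $K_v\le D/2<6k/\delta^2$, and hence $4k+K_v\le7k/\delta^2$. Also $h+1\le29/\delta^2$. Theorem 3.1, applied to $\mathbf u$, therefore has

$$\beta\le\frac k4,\qquad|\mathcal Z|\le\frac{6k}{\delta^2}+\frac{29}{\delta^2}\cdot\frac{9k}4\le\frac{72k}{\delta^2}.$$

Let $\mathcal U$ consist of the $n\in[N]$ with $(u_n,u_{N+n})\ne(0,0)$ and $\mathcal C_n\subset\mathcal Z$. Since $|\mathcal U|\le k\le2K$, Assumption 1 gives $2|\mathcal U|\le2|\mathcal Z|/\alpha\le k/4$. By part 3) of Theorem 3.1, the estimate of $\mathbf u$ has error above $2L\eta$ in at most $k/2$ coordinates.

Take the error in these coordinates as the new $\mathbf u$, and add the rest of the error to $\mathbf u'$. Both $\|\mathbf u'\|_\infty$ and the observation error in previously clean rows are now at most $\eta+2NL^R\cdot2L\eta\le L^{R+2}\eta$. Thus the decomposition is maintained. Since $D\ge\alpha$, the stopping threshold is at least $50$, and there are at most $\log_2K$ passes.

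*The final lists.* In Step 3 we have $k\le\delta^2D/12$, $(h+1)/(h-2)\le1+\delta$, and $2h+8\le13/\delta$. By (5),

$$|\mathcal Z|\le(2+\delta)K_v+(2h+8)k\le D-\tfrac32\delta D+\tfrac{13}{12}\delta D<D.$$

No $\mathcal C_j$ is contained in $\mathcal Z$. Each $\mathcal L_j\cup\{0\}$ therefore contains a point $u_j^\circ$ within $2L\eta$ of $u_j$. In clean rows, $|w'_m-(\mathbf A\mathbf u^\circ)_m|\le\eta'$. Moreover, $\beta\le\delta(4k+K_v)/3$ gives

$$2\sum_j|\mathcal L_j|\le2(k+\beta)\le4k+\frac{\delta D}3\le\frac{\delta D}2. \tag{13}$$

*The vote.* For every gap $\gamma$ between consecutive points of $\mathcal L_j\cup\{0\}$, put $(j,\lfloor\log_L\gamma\rfloor)$ in a set $\mathcal S$. By Assumption 2 and (13), fewer than $D/2$ rows are tied by $\mathcal S$ or are not clean.

Consider any other row $m$. By induction, Step 4 never deletes $u_j^\circ$ from $\mathcal L_{mj}$. Let $\Delta_j=A_{mj}\operatorname{diam}(\mathcal L_{mj})$ at the end of that step. The extreme points of each list were not deleted, so

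$$\Delta_j\le\sum_{j'\ne j}\Delta_{j'}+2\eta'. \tag{14}$$

A positive diameter is a sum of at most $D\le L$ of the original gaps. Taking the largest of them gives $(j,p)\in\mathcal S$ with $L^{a_{mj}+p}\le\Delta_j<L^{a_{mj}+p+2}$. Since $m$ is untied, the largest $\Delta_j$, denoted by $\Delta$, is at least $L$ times each of the others. Then (14) gives $\Delta\le2N\Delta/L+2\eta'$, so $\Delta\le3\eta'$. As $A_{mj}\ge L$, every value remaining in $\mathcal L_{mj}$ is within $\eta'$ of $u_j^\circ$.

More than half of the values in each median are thus within $\eta'$ of $u_j^\circ$. The final error in each real coordinate is at most $\eta'+2L\eta+\eta\le3\eta'$. Since $\eta'\le L^{(R+2)\log_2(2K)}\epsilon$, we obtain (6).

By (9), the quantity $T$ grows by at most $\mathcal O(R+\log(2+T))$ between calls to Algorithm 1, and all estimates lie on the grid of the first call. All calls therefore have polynomial input length. Steps 4 and 5 act on polynomially many numbers of polynomial length. □

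# APPENDIX C
## PROOF OF THEOREM 4.1

Suppose that a set $\mathcal S$ of size $t\ge1$ ties at least $2t$ rows, so that $2t\le P$. Choose $2t$ of these rows, and for each choose a pair satisfying (4). This gives a multigraph on $t$ vertices whose $2t$ edges have distinct row labels.

Record the column $j$ of each vertex, but not its integer $p$. The number of possible records is at most

$$(2N)^t\binom P{2t}t^{4t}\le(2N)^t(ePt/2)^{2t}\le(NP^4)^t.$$

Fix a record and a spanning forest of its graph, and condition on the exponents in the forest rows. At least $t$ edges lie outside the forest. Consider one of them, with row $m$ and columns $j\ne j'$. Summing (4) around its fundamental cycle cancels all the integers $p$. Hence $a_{mj}-a_{mj'}$ must lie within $2t$ of an integer fixed by the conditioning. This has probability at most $(4t+1)/R\le3P/R$.

These events concern distinct rows and are conditionally independent. The failure probability is therefore at most

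$$\sum_{t\ge1}(3NP^5/R)^t=\sum_{t\ge1}(2N)^{-t}\le1/N.\qquad□$$

# APPENDIX D
## PROOF OF THEOREM 4.2

Put $V=D+2\alpha K$. By (7), $P\ge V$ and

$$(N/V)(V/P)^{D-\alpha}\le e^{-4D}. \tag{15}$$

A uniform $D$-subset lies in a given set of $z$ rows with probability at most $(z/P)^D$.

1) For $t\le2K$, the probability that some $t$ columns lie within $\alpha t$ rows is at most

$$\binom Nt\binom P{\alpha t}\Big(\frac{\alpha t}P\Big)^{Dt}\le\Big[e^{1+\alpha}\frac Nt\Big(\frac{\alpha t}P\Big)^{D-\alpha}\Big]^t\le\big[\alpha e^{1+\alpha-4D}\big]^t\le e^{-2Dt}.$$

The sum over $t\ge1$ is at most $e^{-D}$.

2) Draw $2N$ independent subsets. Fix one of them and an integer $1\le t<2K$, and put $z=D+\alpha t$. The probability that this subset and some $t$ others lie within $z$ rows is at most

$$\binom{2N}t\binom P{\alpha t}\Big(\frac zP\Big)^{Dt}\le\Big[\frac{2eN}t\Big(\frac{ez}{\alpha t}\Big)^\alpha\Big(\frac zP\Big)^{D-\alpha}\Big]^t.$$

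We have $(ez/(\alpha t))^\alpha\le e^{2D}$, $z/t\le2D$ and $z\le V$. By (15), the bracket is at most $4De^{1-2D}\le1/4$. Thus each subset belongs to a violating family with probability at most $1/3$. For some outcome, at least $N$ subsets belong to no violating family. Keep $N$ of them. □

# APPENDIX E
## PROOF OF THEOREM 5.1

Let $(\boldsymbol\Phi,\mathbf b)$ be $(K,K_v)$-identifying with column weight at most $d$. In this appendix, $\mathcal C_n$ is the support of column $n$ of $\boldsymbol\Phi$ itself. Discard zero rows, which carry no information. Any $K$ columns are independent, so $K\le M\le dN\le N^2$. Put $\lambda=\lfloor\log_2M\rfloor+1\le3\log_2N$.

We need three lemmas, whose proofs close the appendix.

*Lemma E.1:* Let $1\le|\mathcal U|\le K/(d+1)$, and let $\boldsymbol\Phi_{\Gamma(\mathcal U)}$ consist of the full rows of $\boldsymbol\Phi$ indexed by $\Gamma(\mathcal U)$. Then

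$$|\Gamma(\mathcal U)|-\operatorname{rank}\boldsymbol\Phi_{\Gamma(\mathcal U)}\ge2|\mathcal U|+2K_v.$$

*Lemma E.2:* There are a set $\mathcal N$ of at least $N/(ed)^d$ columns and a partition of $\Gamma(\mathcal N)$ into *clusters* with the following properties. Each $\mathcal C_n$, $n\in\mathcal N$, is a union of clusters. Any set of rows taken from distinct clusters is linearly independent.

*Lemma E.3:* A loopless multigraph with at most $M$ vertices and more than $3M$ edges has a subgraph with at most $4\lambda$ edges and fewer vertices than edges.

Give a cluster of size $z$ the weight $z-1$. Let $W(\mathcal U)$ be the total weight of the clusters in $\Gamma(\mathcal U)$. Lemmas E.1 and E.2 imply

$$W(\mathcal U)\ge2|\mathcal U|+2K_v\quad\text{for }\mathcal U\subset\mathcal N,\ 1\le|\mathcal U|\le K/(d+1). \tag{16}$$

*Three types of columns.* For $n\in\mathcal N$, let $\mu$ be the number of clusters of size at least two in $\mathcal C_n$. Singletons have weight zero and are ignored from now on. Clearly $\mu\le\lfloor d/2\rfloor$, and (16) for one column gives $\mu\le d-2K_v-2$. If $\mu>\kappa$, it follows that $\kappa=\lfloor d/2\rfloor-2\ge2$ and $d\le2\kappa+5$. So each column has one of the following types.

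- *Type 0:* $\mu\le\kappa$. Call all its clusters *anchors*.
- *Type 1:* $\mu=\kappa+1\ge3$. At most one of its clusters has size four or more. Select two clusters of weight at most two, and call the other $\kappa-1$ anchors.
- *Type 2:* $\mu=\kappa+2\ge4$. At most one of its clusters has size three or more. Select three clusters of weight one, and call the other $\kappa-1$ anchors.

*Few columns can have all their anchors in a small set.* Put $t=\lfloor K/(4\lambda d(d+1))\rfloor$. The hypothesis on $K$ gives

$$t\ge\kappa,\qquad t\ge\frac K{27d^2\log_2N}. \tag{17}$$

Fix any family of at most $t$ clusters. Its weight is at most $(d-1)t$. Say that a column *survives* if all its anchors are in this family.

Fewer than $dt$ columns of type 0 survive, since $dt$ of them would violate (16).

For each of types 1 and 2, form a multigraph on the clusters, in which every survivor is an edge joining two of its selected clusters. Suppose there are more than $4M\ge3M+4\lambda dt$ survivors of that type. Apply Lemma E.3 $dt$ times, each time removing the edges found. The removed edges form a set $\mathcal U$ of at most $4\lambda dt\le K/(d+1)$ columns, incident with at most $|\mathcal U|-dt$ vertices. For type 1,

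$$W(\mathcal U)\le2(|\mathcal U|-dt)+(d-1)t<2|\mathcal U|.$$

For type 2, counting the third selected cluster separately,

$$W(\mathcal U)\le(|\mathcal U|-dt)+|\mathcal U|+(d-1)t<2|\mathcal U|.$$

Both contradict (16). Hence at most $4M$ columns of each of these types survive.

*Averaging.* Represent each cluster by one of its rows. Choose $t$ of the $M$ rows uniformly, and take the clusters whose representatives are chosen. A column with $a\le\kappa$ anchors survives with probability at least $t(t-1)\cdots(t-a+1)/M^a\ge(t/(eM))^a$. Therefore

$$\frac N{(ed)^d}\le dt\Big(\frac{eM}t\Big)^\kappa+8M\Big(\frac{eM}t\Big)^{\kappa-1}\le(d+3)t\Big(\frac{eM}t\Big)^\kappa\le K\Big(\frac{eM}t\Big)^\kappa.$$

Together with (17) and $27e<75$, this proves (8). □

*[Proof of Lemma E.1]:* Let $\mathcal B\subset\Gamma(\mathcal U)$ index a basis of these rows. Using an invertible square submatrix, choose $\mathbf z$ with $\|\mathbf z\|_0\le|\mathcal B|\le d|\mathcal U|$ such that $\boldsymbol\Phi\mathbf z+\mathbf b$ vanishes on $\mathcal B$.

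For $\mathbf u$ supported in $\mathcal U$, both $\mathbf z+\mathbf u$ and $\mathbf z-\mathbf u$ are $K$-sparse. Their $m$th measurements differ by

$$4\operatorname{Re}\big(\overline{(\boldsymbol\Phi\mathbf z+\mathbf b)_m}\,(\boldsymbol\Phi\mathbf u)_m\big).$$

This is zero outside $\Gamma(\mathcal U)\setminus\mathcal B$, and it is real-linear in the $2|\mathcal U|$ real coordinates of $\mathbf u$. Some $\mathbf u\ne\mathbf 0$ annihilates any prescribed $2|\mathcal U|-1$ of the remaining differences, or all of them if there are fewer. At least $2K_v+1$ must stay nonzero. Hence $|\Gamma(\mathcal U)\setminus\mathcal B|\ge2|\mathcal U|+2K_v$. □

*[Proof of Lemma E.2]:* For each row $m$, choose a column $n(m)$ with $m\in\mathcal C_{n(m)}$. Draw an arc from $m$ to every other row of $\mathcal C_{n(m)}$. All out-degrees are at most $d-1$.

Mark the rows independently with probability $1/d$. Put $n$ in $\mathcal N$ if all rows of $\mathcal C_n$ are marked and all their out-neighbors outside $\mathcal C_n$ are unmarked. This has probability at least $d^{-d}(1-1/d)^{d(d-1)}\ge(ed)^{-d}$. Fix a marking with $|\mathcal N|\ge N/(ed)^d$.

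In the digraph induced on the marked rows, no arc leaves $\mathcal C_n$ when $n\in\mathcal N$. Each such $\mathcal C_n$ is therefore a union of strongly connected components. Take these components as the clusters. Rows from distinct clusters induce an acyclic digraph. In a topological ordering of these rows, the square matrix $(\Phi_{m',n(m)})_{m',m}$ is triangular with nonzero diagonal. The rows are thus independent. □

*[Proof of Lemma E.3]:* Repeatedly deleting vertices of degree at most three leaves a nonempty multigraph of minimum degree at least four. Take a breadth-first tree in one of its components. If at most one non-tree edge met the vertices of depth less than $\lambda$, each of those vertices would have at least two children. There would then be at least $2^\lambda>M$ vertices at depth $\lambda$. So two such non-tree edges exist. Together with the tree paths from their endpoints to the root, they form a subgraph with at most $4\lambda$ edges and one more edge than vertices. □

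# APPENDIX F
## PROOF OF THEOREM 5.2

Take the pattern of Theorem 4.2, part 2), with $\alpha=2$. Since $D/(D-2)\le2$, it has $P=\mathcal O\big((K+D)(N/K)^{1/(D-2)}\big)$ rows. Form $\mathbf A$ as in Section II, but with algebraically independent real values on the edges. Use each sensing row $g$ times, with biases $1,\dots,g$.

Let $\mathbf u\ne\mathbf 0$ be the real form of the difference of two $K$-sparse signals. We claim that $\|\mathbf A\mathbf u\|_0\ge D-1$. Otherwise, delete the at most $D-2$ rows where $\mathbf A\mathbf u$ is nonzero. Any $t\ge1$ columns in the support of $\mathbf u$ come from at least $t/2$ and at most $2K$ complex coordinates. They meet at least $D-2+t$ rows, of which at least $t$ remain. By Hall's theorem, the support of $\mathbf u$ can be matched into the remaining rows. The corresponding minor is nonzero by algebraic independence. This forces $\mathbf u=\mathbf 0$, a contradiction.

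For row $m$, the difference between the measurements of the two signals is an affine function of the bias, with slope $2(\mathbf A\mathbf u)_m$. When the slope is nonzero, at least $g-1$ of the $g$ measurements differ. The two data vectors therefore differ in at least $(g-1)(D-1)>2K_v$ entries. □
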